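# Convex Abs-Smooth Finite Sums: Variance Reduction and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many abs-linearizations of single summands are needed to minimize an average of $m$ convex abs-smooth functions to expected accuracy $\varepsilon$ over a compact convex set of diameter $D$. Let $\kappa=LD^2/\varepsilon$, where the piecewise linear models have error at most $\frac L2\|y-x\|^2$. Only these queries are counted, and the worst case is taken over all dimensions and Lipschitz constants. For smooth summands the answer is known to be $\tilde\Theta(m+\sqrt{m\kappa})$.

First, we show that for abs-smooth summands it is $\tilde\Theta(m\sqrt\kappa)$, so randomization gains at most logarithmic factors. The hard summands have at most $\kappa^6$ switching variables. Second, suppose that each summand is built from smooth convex functions by sums and maxima and has at most $q$ pieces, each with $L$-Lipschitz gradient. Then $\tilde O(m(\kappa\log q)^{1/3}+\sqrt{m\kappa})$ queries suffice. For $q\ge\kappa^6$, the smaller of the two upper bounds is optimal up to powers of $\log\kappa$. Moreover, the same algorithm minimizes the maximum of $m$ convex functions with $L$-Lipschitz gradients using $\tilde O(m\kappa^{1/3}+\sqrt{m\kappa})$ evaluations. This matches a lower bound of Carmon, Jambulapati, Jin and Sidford up to logarithmic factors.

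## 1 Introduction

Objectives that come from data are usually averages of many terms. We consider the constrained problem

$$\min_{x\in C}\ f(x),\qquad f=\frac1m\sum_{i=1}^m f_i, \tag{1}$$

where $C\subset\mathbb R^n$ is compact and convex with diameter at most $D$, and every $f_i$ is convex and abs-smooth [9]. Such a function is composed of smooth operations and absolute values. At any point $x$, algorithmic differentiation yields its *abs-linearization*, a piecewise linear model whose error at $y$ is at most $\frac L2\|y-x\|^2$. We call the abs-linearization of one summand a *query*, and write $\kappa=LD^2/\varepsilon$ for a target accuracy $\varepsilon$.

The Abs-Smooth Frank-Wolfe method (ASFW) of Kreimeier, Pokutta, Walther and Woodstock [11] uses these models in place of gradients. Tadinada, Pokutta and Walther [17] proved that it solves convex problems in $O(\kappa)$ iterations. This is the smooth Frank-Wolfe rate, and it does not involve the Lipschitz constant of $f$. Applied to (1), the method needs $O(m\kappa)$ queries. Stochastic variants for large data sets are proposed in [17] as future work.

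For smooth summands, the benefit of sampling is well understood. Variance reduction lowers the number of queries from order $m\sqrt\kappa$ to $\tilde\Theta(m+\sqrt{m\kappa})$ [1, 18]. For non-smooth summands, the usual randomized bounds depend on a Lipschitz constant $G$. The stochastic subgradient method needs $O(G^2D^2/\varepsilon^2)$ queries, and $\tilde O(m+\sqrt m\,GD/\varepsilon)$ proximal queries suffice [18]. For maxima of smooth convex functions, Nesterov's accelerated linearization method [15, Section 2.3] gives $O(m\sqrt\kappa)$ with no dependence on $G$. We know of no earlier bound for this class that is better and independent of both $G$ and $n$. Acceleration for piecewise smooth functions under the weaker subgradient oracle is studied in [13].

The present paper asks whether the analogy between smooth and abs-smooth optimization extends to variance reduction. Up to logarithmic factors, the answer is as follows.

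| Summands | Queries |
|---|---|
| convex, smooth [1, 18] | $m+\sqrt{m\kappa}$ |
| sums and maxima of smooth convex functions, at most $q$ pieces | $m\min\{(\kappa\log q)^{1/3},\sqrt\kappa\}+\sqrt{m\kappa}$ |
| convex, abs-smooth | $m\sqrt\kappa$ |

In the second row every piece has an $L$-Lipschitz gradient on $\mathbb R^n$. The upper bound holds for all $q\ge2$ and the lower bound for $q\ge\kappa^6$. The lower bound in the third row uses at most $\kappa^6$ absolute values per summand, however large $m$ is. Hence no stochastic variant of ASFW can match the smooth rate on the whole convex abs-smooth class. For large $m$, the necessary number of passes over the data grows from about $\kappa^{1/3}$ for polynomially many pieces to about $\kappa^{1/2}$ for exponentially many.

Our algorithm also applies to the maximum of $m$ smooth convex functions. For this problem Carmon, Jambulapati, Jin and Sidford [3] gave the lower bound $\Omega(m\kappa^{1/3}+\sqrt{m\kappa})$ when $L\lesssim G^2/\varepsilon$. They obtained the upper bounds $\tilde O(m(GD/\varepsilon)^{2/3}+\sqrt m\,GD/\varepsilon)$ in [3] and $\tilde O(m\kappa^{1/3}+G^2D^2/\varepsilon^2)$ in [4]; see [5] for related robust objectives. They note in [4] that their variance reduction technique is incompatible with the second method, and leave the combination open. We prove the matching upper bound on the number of evaluations, up to logarithmic factors.

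The upper bounds use softmax smoothing [14], contracting proximal steps [7] and ball acceleration [2], with the ball radius proposed in [4]. The new ingredient is a linearly convergent reduction of each ball problem to smooth finite sums. It keeps all kinks in a stored model and samples only the curvature that the model misses. The lower bounds combine a chain with flat regions, as in [18], with secret sharing [6, 16]. Each link of the chain is shared among all summands, and an eighth of them reveal nothing about it.

All our results count queries. The sub-problems involve only stored models, but they contain quadratic terms and their cost is not counted. In particular, we make no claim about the number of linear minimizations over $C$.

Section 2 introduces the function classes and the query model. Section 3 presents the algorithms and their analysis. Section 4 proves the lower bounds, and Section 5 lists open questions.

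## 2 Abs-Smooth finite sums

Norms are Euclidean, logarithms are natural, and $f^*=\min_Cf$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz on $\mathbb R^n$. We assume $m\ge2$ and $\kappa\ge2^{12}$ throughout. All implied constants are absolute.

**Definition 2.1** (Abs-smooth function). A function $g:\mathbb R^n\to\mathbb R$ is *abs-smooth* if it is given as

$$z_j=Z_j(x,z_1,\dots,z_{j-1},|z_1|,\dots,|z_{j-1}|)\quad(1\le j\le s),\qquad g(x)=Z_{s+1}(x,z,|z|),$$

with continuously differentiable $Z_j$. The $z_j$ are the *switching variables*. The *abs-linearization* at $x$ is the list of first-order Taylor polynomials of the $Z_j$ at the arguments belonging to $x$. Running the recursion with these polynomials defines the piecewise linear model $g_{PL,x}$.

If the derivatives of the $Z_j$ are locally Lipschitz, then by [9, Proposition 1] there is an $L$ with

$$|g(y)-g_{PL,x}(y)|\le\tfrac L2\|y-x\|^2\qquad(x,y\in C). \tag{2}$$

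We write $\mathcal A(L)$ for the class of abs-smooth functions that are convex on $C$ and satisfy (2). Their curvature constant in the sense of [17] is at most $LD^2$. In many applications, convexity is visible from the representation.

**Definition 2.2** (Max-sum form). A *max-sum form* is an expression built by sums and pairwise maxima from continuously differentiable convex functions on $\mathbb R^n$, called *leaves*. Its *skeleton* is the expression tree without the leaf functions. Its *pieces* are listed recursively:

- a leaf is its own piece;
- the pieces of a maximum are those of its two arguments;
- the pieces of a sum are all sums of one piece from each argument.

We write $\mathcal M(L,q)$ for the class of max-sum forms with at most $q$ pieces, each of which is $L$-smooth.

A max-sum form equals the maximum of its pieces. If it contains $s$ maxima, it has at most $2^s$ pieces, and the identity $\max\{u,w\}=\frac12(u+w+|u-w|)$ makes it abs-smooth with $s$ switching variables.

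The abs-linearization of this representation is determined by the skeleton and the tangent planes of the leaves. It in turn determines the tangent plane of every piece, which is obtained by substituting $\pm z_j$ for each $|z_j|$. The model $g_{PL,x}$ is the maximum of these tangent planes. Therefore

$$0\le g(y)-g_{PL,x}(y)\le\tfrac L2\|y-x\|^2, \tag{3}$$

and $\mathcal M(L,q)\subset\mathcal A(L)$.

**Example 2.3.** The test functions MAXQ and Wong 2 used in [17] are max-sum forms with $20$ and $9$ pieces. A penalty $\max\{0,c_i(x)\}$ for a smooth convex constraint has two pieces. The worst smooth convex loss over $q$ perturbations of the $i$-th data point has $q$ pieces.

**Definition 2.4** (Query complexity). A method for (1) knows $C,D,L,m,\varepsilon$ and, for max-sum forms, the skeletons. A *query* $(i,x)$ with $x\in C$ returns the abs-linearization of $f_i$ at $x$. For a class $\mathcal F$, let $\mathcal N(\mathcal F)$ be the least $N$ with the following property. In every dimension and for every $C$ of diameter at most $D$, some randomized method makes at most $N$ queries and returns $x\in C$ with $\mathbb Ef(x)-f^*\le\varepsilon$, for all $f_1,\dots,f_m\in\mathcal F$.

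We call $m$ queries at a common point a *pass*. We use two known results on smooth sums.

**Theorem 2.5** (Smooth finite sums).

(a) *Let $g_1,\dots,g_m$ be convex and $L$-smooth, and let $\Psi$ be closed, proper and $\rho$-strongly convex. Suppose that a starting point has gap at most $\gamma_0$ for $\Psi+\frac1m\sum_i g_i$, and let $0<\gamma\le\gamma_0/2$. The Katyusha method returns a point of expected gap at most $\gamma$ using*

$$O\big((m+\sqrt{mL/\rho})\log(\gamma_0/\gamma)\big)$$

*gradients of single $g_i$, all at points of $\operatorname{dom}\Psi$. It accesses $\Psi$ through proximal steps.*

(b) *For $\kappa$ above an absolute constant, $\mathcal N(\mathcal M(L,1))=\Omega(\sqrt{m\kappa})$.*

*Proof.* See [1, Theorem 2.1] and [18, Theorem 7]. ∎

## 3 The variance-reduced algorithm and its analysis

We first describe the algorithm, which has three nested loops, and then analyze them from the outside in.

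### 3.1 The algorithm

Like ASFW, the outer loop works on the contracted set $(1-\alpha)x_t+\alpha C$. It is an inexact contracting proximal method [7] for a convex function $F$, which will be either $f$ or a smoothing of $f$.

**Algorithm 1** (Outer loop). *Input:* $F$ and $\alpha\in(0,\frac12]$.

1. Make a pass at any point of $C$. Let $x_0=v_0$ minimize the resulting model of $f$ over $C$.
2. Put $A_t=(1-\alpha)^{-t}/L$. Let $T$ be the first index with $A_T\ge8D^2/\varepsilon$, and put $\xi=\alpha^2D^2/(512\,T^2A_T)$.
3. For $t=0,\dots,T-1$, put
$$y_t=(1-\alpha)x_t+\alpha v_t,\qquad C_t=(1-\alpha)x_t+\alpha C,$$
$$\rho_t=\frac1{\alpha^2A_{t+1}},\qquad \Phi_t=F+\frac{\rho_t}2\|\cdot-y_t\|^2,$$
and find $x_{t+1}=(1-\alpha)x_t+\alpha v_{t+1}\in C_t$ with $\Phi_t(x_{t+1})\le\min_{C_t}\Phi_t+\xi$.

Since $A_0\le A_t\le16D^2/\varepsilon$ for $t\le T$, we have

$$T=O(\alpha^{-1}\log\kappa),\qquad \frac{L}{16\alpha^2\kappa}\le\rho_t\le\frac L{\alpha^2},\qquad \xi\ge\frac{\alpha^2\varepsilon}{2^{13}T^2}. \tag{4}$$

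Now let $f_i\in\mathcal M(L,q)$ with $q\ge2$. Collect the pieces of all summands in a vector $\psi=(\psi_a)_a$, and let $I_i$ index the pieces of $f_i$. Set

$$\eta=\frac{\varepsilon}{4\log q},\qquad H(u)=\frac\eta m\sum_{i=1}^m\log\sum_{a\in I_i}e^{u_a/\eta},\qquad F=H\circ\psi .$$

For probability vectors let $h(\lambda,\lambda')=\big(\sum_a(\sqrt{\lambda_a}-\sqrt{\lambda'_a})^2\big)^{1/2}$ be the Hellinger distance. We use only the following properties of $H$.

- **(H1)** $f\le F\le f+\varepsilon/4$.
- **(H2)** $\nabla H(u)$ is a probability vector with positive entries.
- **(H3)** $H(u')-H(u)-\langle\nabla H(u),u'-u\rangle\ge\eta\,h(\nabla H(u),\nabla H(u'))^2$.

The first two are immediate. For the third, put $\lambda=\nabla H(u)$ and $\lambda'=\nabla H(u')$. Its left-hand side equals $\eta\sum_a\lambda_a\log(\lambda_a/\lambda_a')$, and the claim follows from $\log w\ge2(1-w^{-1/2})$. By (H2) and (H3), $H$ is convex and nondecreasing, so $F$ is convex.

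We choose

$$\delta=2^{-14},\qquad r^2=\frac{\delta\eta}{2L},\qquad \alpha=(r/D)^{2/3}=(2^{17}\kappa\log q)^{-1/3}. \tag{5}$$

Step 3 of Algorithm 1 is carried out by moving through balls of radius $r$.

**Algorithm 2** (Ball steps). Start with $z=y_t$ and repeat:

1. Find a $\xi$-minimizer $z'$ of $\Phi_t$ on $K=\{x\in C_t:\|x-z\|\le r\}$.
2. If $\|z'-z\|<3r/4$, return $x_{t+1}=z'$. Otherwise replace $z$ by $z'$.

Each ball problem has the form $\min_K\Phi$, where $\Phi=F+\frac\rho2\|\cdot-y\|^2$ and $\operatorname{diam}K\le2r$. It is solved as follows.

**Algorithm 3** (Reweighted surrogates). Start with any $z\in K$ and any positive probability vector $\omega$, and repeat:

1. Make a pass at $z$. Let $\ell$ be the vector of tangent planes of $\psi$ at $z$, and put $e=\psi-\ell$.
2. Use Theorem 2.5(a) to find an approximate minimizer $z^+\in K$ of
$$\Gamma(x)=H(\ell(x))+\langle\omega,e(x)\rangle+\tfrac\rho2\|x-y\|^2 .$$
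3. Replace $(z,\omega)$ by $(z^+,\omega^+)$, where $\omega^+=\nabla H(\ell(z^+))$.

The term $H\circ\ell$ may have very large curvature, but it is known after the pass. The unknown term $\langle\omega,e\rangle$ is convex and $L$-smooth. Weighting the missing curvature by multiplier estimates is familiar from second-order methods for composite problems [8].

The pieces need not be enumerated. Replacing every $\max\{u,w\}$ in a max-sum form by $\eta\log(e^{u/\eta}+e^{w/\eta})$ gives exactly the softmax of its pieces.

### 3.2 Convergence results

Let $\hat x_t$ be the minimizer of $\Phi_t$ on $C_t$, and let $F^*=\min_CF$. By strong convexity, a $\xi$-minimizer of $\Phi_t$ on a closed convex subset of $C_t$ lies within distance

$$\sqrt{2\xi/\rho_t}\le\zeta:=\frac{\alpha^2D}{16T} \tag{6}$$

of the exact minimizer on that subset.

**Lemma 3.1** (Outer progress). *Let $F$ be convex and continuous on $C$, with $F(x_0)-F^*\le LD^2$. Then Algorithm 1 satisfies*

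$$F(x_T)-F^*\le\frac\varepsilon4,\qquad\sum_{t<T}\|\hat x_t-y_t\|^2\le9\alpha^2D^2 .$$

*Proof.* Let $x^*$ minimize $F$ on $C$. Put $u=(1-\alpha)x_t+\alpha x^*$ and write $\hat x_t=(1-\alpha)x_t+\alpha\hat v$. Strong convexity gives

$$\Phi_t(u)\ge\Phi_t(x_{t+1})-\xi+\tfrac{\rho_t}2\|u-\hat x_t\|^2 .$$

Multiply by $A_{t+1}$ and use the convexity of $F$ to obtain

$$
\begin{aligned}
&A_{t+1}(F(x_{t+1})-F^*)+\tfrac12\|v_{t+1}-v_t\|^2+\tfrac12\|x^*-\hat v\|^2\\
&\qquad\le A_t(F(x_t)-F^*)+\tfrac12\|x^*-v_t\|^2+A_{t+1}\xi .
\end{aligned}
$$

By (6), replacing $\hat v$ by $v_{t+1}$ costs at most $D\zeta/\alpha$. Moreover, $A_{t+1}\xi+D\zeta/\alpha\le D^2/(2T)$. Summing over $t$ yields

$$A_T(F(x_T)-F^*)+\tfrac12\sum_{t<T}\|v_{t+1}-v_t\|^2\le2D^2 .$$

This proves the first claim. Since $x_{t+1}-y_t=\alpha(v_{t+1}-v_t)$, the sum in the second claim is at most $8\alpha^2D^2+2T\zeta^2\le9\alpha^2D^2$. ∎

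The lemma already gives a baseline for the whole class, by the usual argument for inexact proximal acceleration [12].

**Theorem 3.2** (Deterministic bound). *For $f_i\in\mathcal A(L)$, a deterministic method finds an $\varepsilon$-minimizer of (1) with $O(m\sqrt\kappa\log^2\kappa)$ queries.*

*Proof.* Take $F=f$ and $\alpha=1/(8\sqrt\kappa)$. Then $f(x_0)-f^*\le LD^2$ by (2), and $\rho_t\ge4L$ by (4). Starting from $z_0=y_t$, let $z_{j+1}$ be a global minimizer over $C_t$ of

$$f_{PL,z_j}+\tfrac L2\|\cdot-z_j\|^2+\tfrac{\rho_t}2\|\cdot-y_t\|^2 .$$

By (2) and strong convexity,

$$\Phi_t(z_{j+1})-\Phi_t(\hat x_t)\le L\|\hat x_t-z_j\|^2\le\min\big\{LD^2,\ \tfrac12(\Phi_t(z_j)-\Phi_t(\hat x_t))\big\}.$$

Thus $O(\log\kappa)$ passes complete one outer step. The claim follows from (4) and Lemma 3.1. ∎

From now on we use $F=H\circ\psi$ and the parameters (5). The distance estimate in the next proof is known for exact ball steps [10].

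**Lemma 3.3** (Number of ball problems). *If all ball problems are solved to accuracy $\xi$, then Algorithm 2 implements Step 3 of Algorithm 1. The whole run contains at most $J=T+\lceil72/\alpha\rceil$ ball problems.*

*Proof.* Let $\bar z$ be the exact solution of the ball problem centered at $z$. By (6) and $r=\alpha^{3/2}D$, we have $\|z'-\bar z\|\le\zeta\le r/4$. If the algorithm returns, then $\|\bar z-z\|<r$. The ball constraint is inactive, so $\bar z=\hat x_t$ and $z'$ has the required accuracy.

Otherwise $\|\bar z-z\|\ge r/2$. The point $\bar z$ is the projection of $z$ onto the convex set $\{x\in C_t:\Phi_t(x)\le\Phi_t(\bar z)\}$, because a closer point would be a second solution of the ball problem. This set contains $\hat x_t$. Since $\operatorname{diam}C_t\le\alpha D$, it follows that

$$\|z'-\hat x_t\|^2\le\|\bar z-\hat x_t\|^2+2\alpha D\zeta\le\|z-\hat x_t\|^2-\frac{r^2}4+\frac{r^2}8 .$$

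Outer step $t$ therefore needs at most $1+8\|y_t-\hat x_t\|^2/r^2$ ball problems. Sum over $t$ and apply Lemma 3.1. Its hypothesis holds because (3) and (H1) give $F(x_0)-F^*\le LD^2/2+\varepsilon/4$. ∎

We turn to the central estimate. Fix a ball problem with solution $\hat x$, and put $\hat\lambda=\nabla H(\psi(\hat x))$. Let $B(x,x')$ be the vector of Bregman distances

$$B_a(x,x')=\psi_a(x)-\psi_a(x')-\langle\nabla\psi_a(x'),x-x'\rangle .$$

Then $e(x)=B(x,z)$, and

$$0\le B_a(x,x')\le2Lr^2=\delta\eta\qquad(x,x'\in K). \tag{7}$$

We measure the state of Algorithm 3 by

$$\Delta(z,\omega)=\langle\hat\lambda,B(\hat x,z)\rangle+\eta\,h(\omega,\hat\lambda)^2+\rho\|z-\hat x\|^2,$$

and put $\chi=2+L/\rho+\rho/L$. The contraction factor below depends neither on $\rho$ nor on the slopes of the pieces.

**Lemma 3.4** (Primal-dual contraction). *Let $\gamma=\Gamma(z^+)-\min_K\Gamma$. Then*

$$\Delta(z^+,\omega^+)\le\tfrac34\Delta(z,\omega)+\chi^2\gamma, \tag{8}$$

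$$\Phi(z^+)-\Phi(\hat x)\le\gamma+2\chi\big(\Delta(z,\omega)+\Delta(z^+,\omega^+)\big). \tag{9}$$

*Proof.* **Exact step.** Let $\bar x$ minimize $\Gamma$ on $K$. Put

$$\bar\lambda=\nabla H(\ell(\bar x)),\qquad d=\bar x-\hat x,\qquad \hat e=e(\hat x),\qquad w_a=\langle\nabla e_a(\hat x),d\rangle .$$

The two optimality conditions give $\langle\nabla\Gamma(\bar x)-\nabla\Phi(\hat x),d\rangle\le0$. Written out, this is

$$\langle\bar\lambda-\hat\lambda,\ell(\bar x)-\ell(\hat x)\rangle+\langle\omega,B(\hat x,\bar x)+B(\bar x,\hat x)\rangle+\rho\|d\|^2\le\langle\hat\lambda-\omega,w\rangle .$$

Substitute $\ell(\hat x)=\psi(\hat x)-\hat e$. Applying (H3) in both directions to the pair $\ell(\bar x),\psi(\hat x)$ gives

$$2\eta\,h(\bar\lambda,\hat\lambda)^2+\langle\omega,B(\hat x,\bar x)\rangle+\rho\|d\|^2\le\langle\hat\lambda-\omega,w\rangle+\langle\hat\lambda-\bar\lambda,\hat e\rangle . \tag{10}$$

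Each $e_a$ is nonnegative and $L$-smooth, so $\|\nabla e_a(\hat x)\|^2\le2L\hat e_a$. Together with $\|d\|\le2r$ and (7), this shows that both $u=w$ and $u=\hat e$ satisfy

$$u_a^2\le4\delta\eta\,\hat e_a\le4\delta^2\eta^2 .$$

Let $\lambda$ be any probability vector, and abbreviate $h=h(\lambda,\hat\lambda)$ and $E=\langle\hat\lambda,\hat e\rangle$. With $b_a=\sqrt{\hat\lambda_a}-\sqrt{\lambda_a}$ we have $\hat\lambda_a-\lambda_a=2b_a\sqrt{\hat\lambda_a}-b_a^2$. The Cauchy-Schwarz inequality therefore gives

$$|\langle\hat\lambda-\lambda,u\rangle|\le4h\sqrt{\delta\eta E}+2\delta\eta h^2\le4\sqrt\delta\,(\eta h^2+E).$$

Apply this to both terms on the right of (10). Since $4\sqrt\delta\le1$, we obtain

$$\eta\,h(\bar\lambda,\hat\lambda)^2+\langle\omega,B(\hat x,\bar x)\rangle+\rho\|d\|^2\le8\sqrt\delta\,\Delta(z,\omega).$$

Next, $\hat\lambda_a\le2\omega_a+2(\sqrt{\hat\lambda_a}-\sqrt{\omega_a})^2$ and (7) imply

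$$\langle\hat\lambda,B(\hat x,\bar x)\rangle\le2\langle\omega,B(\hat x,\bar x)\rangle+2\delta\eta\,h(\omega,\hat\lambda)^2 .$$

Combining the last two estimates yields

$$\Delta(\bar x,\bar\lambda)\le(16\sqrt\delta+2\delta)\,\Delta(z,\omega)\le\tfrac14\Delta(z,\omega). \tag{11}$$

**Inexact step.** The optimality of $\bar x$, the convexity of $e_a$ and (H3) give

$$\gamma\ge\eta\,h(\omega^+,\bar\lambda)^2+\tfrac\rho2\|z^+-\bar x\|^2 .$$

By the triangle inequality,

$$\eta\,h(\omega^+,\hat\lambda)^2+\rho\|z^+-\hat x\|^2\le2\eta\,h(\bar\lambda,\hat\lambda)^2+2\rho\|d\|^2+4\gamma .$$

For the remaining part of $\Delta$, we have

$$
\begin{aligned}
B_a(\hat x,z^+)-B_a(\hat x,\bar x)&=B_a(\bar x,z^+)+\langle\nabla\psi_a(z^+)-\nabla\psi_a(\bar x),d\rangle\\
&\le\tfrac L2\|z^+-\bar x\|^2+L\|z^+-\bar x\|\,\|d\|\\
&\le\rho\|d\|^2+\Big(\frac L\rho+\frac{L^2}{2\rho^2}\Big)\gamma .
\end{aligned}
$$

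Hence $\Delta(z^+,\omega^+)\le3\Delta(\bar x,\bar\lambda)+\chi^2\gamma$, and (11) proves (8).

**Function values.** By (H2), both $H(\psi(x))-H(\ell(x))$ and $\langle\omega,e(x)\rangle$ lie between $0$ and $\max_ae_a(x)$. Thus $|\Phi(x)-\Gamma(x)|\le\frac L2\|x-z\|^2$. Since $\Gamma(z^+)\le\Gamma(\hat x)+\gamma$,

$$\Phi(z^+)-\Phi(\hat x)\le\gamma+\tfrac L2\|z^+-z\|^2+\tfrac L2\|\hat x-z\|^2\le\gamma+L\|z^+-\hat x\|^2+\tfrac{3L}2\|z-\hat x\|^2 .$$

This implies (9). ∎

**Lemma 3.5** (Cost of a ball problem). *For $0<\xi'\le\eta$, Algorithm 3 finds $z\in K$ with $\mathbb E\Phi(z)-\Phi(\hat x)\le\xi'$ using*

$$O\big((m+\sqrt{mL/\rho})\log^2(\chi\eta/\xi')\big)$$

*queries, all at points of $K$.*

*Proof.* Solve every surrogate to conditional expected gap $\bar\gamma=\xi'/(34\chi^3)$. Initially, $\Delta\le\delta\eta+2\eta+4\rho r^2\le2\chi\eta$. By (8), after $j$ rounds,

$$\mathbb E\Delta\le2\chi\eta\,(3/4)^j+4\chi^2\bar\gamma .$$

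By (9), the expected gap after one more round is at most $8\chi^2\eta(3/4)^j+17\chi^3\bar\gamma$. So $O(\log(\chi\eta/\xi'))$ rounds suffice.

In one round, let $\Psi=H\circ\ell+\frac\rho2\|\cdot-y\|^2$ on $K$, and $\Psi=+\infty$ elsewhere. Proximal steps for $\Psi$ need no queries. By (7), the minimizer of $\Psi$ has gap at most $\eta$ for $\Gamma$, and we start there.

Put $W_i=\sum_{a\in I_i}\omega_a$, and split $\sum_{a\in I_i}\omega_ae_a$ into $\lceil mW_i\rceil$ equal terms. There are at most $2m$ terms in total, and each is $(L/m)$-smooth. Hence $\langle\omega,e\rangle$ is an average of at most $2m$ convex $2L$-smooth functions, and a gradient of any of them costs one query. Theorem 2.5(a) bounds the cost of the round by $O((m+\sqrt{mL/\rho})\log(\eta/\bar\gamma))$. ∎

**Theorem 3.6** (Variance reduction for max-sum forms). *Let $f_i\in\mathcal M(L,q)$ with $q\ge2$, and let $0<\beta\le\frac12$. There is a randomized method that makes*

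$$O\Big(\big(m(\kappa\log q)^{1/3}+\sqrt{m\kappa}\big)\log^3\frac{\kappa\log q}\beta\Big)$$

*queries and returns $x\in C$ such that $f(x)-f^*\le\varepsilon/2$ with probability at least $1-\beta$. For $\beta=1/\kappa$, it also satisfies $\mathbb Ef(x)-f^*\le\varepsilon$.*

*Proof.* Run Algorithms 1–3 with $\xi'=\min\{\eta,\beta\xi/J\}$. If more than $J$ ball problems are requested, stop and return $x_0$. Otherwise return the better of $x_0$ and $x_T$, which costs two further passes.

By Markov's inequality, each ball problem misses accuracy $\xi$ with conditional probability at most $\beta/J$. So all executed solves are accurate with probability at least $1-\beta$. In that event the run is not stopped early, since continuing it with exact solves would contradict Lemma 3.3. Lemma 3.1 and (H1) then give $f(x_T)-f^*\le\varepsilon/2$.

In every event the error is at most $f(x_0)-f^*\le\kappa\varepsilon/2$, by (3). This proves the bound in expectation.

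By (4) and (5), both $\chi$ and $\eta/\xi'$ are bounded by a polynomial in $\kappa\log q/\beta$. Furthermore,

$$J\Big(m+\max_t\sqrt{mL/\rho_t}\Big)=O\Big(\frac{\log\kappa}\alpha\big(m+\alpha\sqrt{m\kappa}\big)\Big).$$

The query bound follows from Lemma 3.5 and the value of $\alpha$. ∎

The proof did not use that the summands are combined by averaging, other than through (H1)–(H3) and the starting point.

**Corollary 3.7** (Maximum of smooth functions). *Let $\psi_1,\dots,\psi_m$ be convex and $L$-smooth. A point of $C$ with expected error at most $\varepsilon$ for $\max_i\psi_i$ can be found with*

$$O\Big(\big(m(\kappa\log m)^{1/3}+\sqrt{m\kappa}\big)\log^3(\kappa\log m)\Big)$$

*evaluations of single pairs $(\psi_i(x),\nabla\psi_i(x))$ with $x\in C$.*

*Proof.* Put $f=\max_i\psi_i$, $I_i=\{i\}$, $q=m$ and $H(u)=\eta\log\sum_ie^{u_i/\eta}$. Then (H1)–(H3) hold, and (3) holds for $f$. The proofs of Lemmas 3.3–3.5 and Theorem 3.6 apply unchanged. ∎

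Taking for $C$ a ball that contains a minimizer gives the setting of [3]. The corollary matches the lower bound stated there [3, Table 1] up to logarithmic factors.

## 4 Lower bounds

Fix integers $1\le p\le k$ and put $\tau=1/(16k)$. We construct a chain of $k$ hidden labels, each of which costs more than $m/8$ queries to find. The parameter $p$ trades the number of pieces against the accuracy.

### 4.1 The hard instances

Choose a prime $P$ with $\tau^{-5}\le P\le2\tau^{-5}$, so that $P\ge2^{20}$. Let $\mathbb F$ be the field with $P$ elements, and put

$$b=\lfloor m/8\rfloor,\qquad t=\lfloor\tau m\rfloor+1,\qquad d=\lceil t/4\rceil .$$

Parts (ii) and (iii) below are the standard construction of secret sharing from random linear codes; see [6].

**Lemma 4.1** (Codes). *There are matrices $S_0,S_1\in\mathbb F^{m\times d}$ and $R\in\mathbb F^{m\times2b}$ such that:*

(i) *$S_0\nu$ has at most $\tau m$ zero entries for every $\nu\ne0$;*

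(ii) *$S_1\nu+Ru$ has at most $m/2$ zero entries for every $\nu\ne0$ and every $u$;*

(iii) *any $b$ rows of $R$ are linearly independent.*

*Proof.* Choose all entries independently and uniformly. The space $\mathbb F^j$ has at most $2P^{j-1}$ lines through the origin, and we take union bounds over lines. Property (i) fails with probability at most

$$2P^{d-1}\binom mtP^{-t}\le2P^{t/4}\Big(\frac{\mathrm e}{\tau P}\Big)^t\le2P^{-t/4}\le\frac1{16}.$$

Since $d-1+2b\le5m/16$, property (ii) fails with probability at most

$$2P^{5m/16}\,2^mP^{-(m+1)/2}\le2P^{-1/2}.$$

Property (iii) is void if $b=0$. Otherwise $m\le16b$, and it fails with probability at most $\binom mbP^bP^{-2b}\le(16\mathrm e/P)^b$. The three probabilities sum to less than one. ∎

Since $P^d\ge dP\ge\tau mP/4$, we can fix a set of *labels* $V\subset\mathbb F^d$ with $0\in V$ and $|V|=\lceil\tau mP/4\rceil$. A *path* is a tuple

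$$\theta=(\nu_1,\dots,\nu_{k+1};u_1,\dots,u_k),\qquad\nu_1=0,\quad\nu_j\in V,\quad u_j\in\mathbb F^{2b}.$$

At level $j\le k$, it assigns to summand $i$ the symbol

$$c_{ji}(\theta)=\big((S_0\nu_j)_i,\ (S_1\nu_{j+1}+Ru_j)_i\big)\in\mathbb F^2 .$$

The first entry is a tag for the current label. The second is a share of the next label.

The variables are $x=(y_1,\dots,y_{k+1},w)$. Here $y_j\in\mathbb R^V$, and $w$ has one coordinate $w_{jic}$ for every $j\le k$, $i\le m$ and $c\in\mathbb F^2$. A path defines the point $x(\theta)$ with

$$y_{j\nu}=\mathbf 1[\nu=\nu_j],\qquad w_{jic}=m^{-1/2}\,\mathbf 1[c=c_{ji}(\theta)].$$

Let $C$ be the convex hull of all $x(\theta)$. These points are nonnegative and have squared norm $2k+1$, so $(\operatorname{diam}C)^2\le6k$.

Define

$$\varphi(\sigma)=\begin{cases}0,&\sigma\le\tau,\\(\sigma-\tau)^2/(4\tau),&\tau\le\sigma\le3\tau,\\ \sigma-2\tau,&\sigma\ge3\tau,\end{cases}\qquad g(y)=\varphi(\|y\|-1).$$

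Both functions are convex, $1$-Lipschitz and $1/(2\tau)$-smooth, and $\varphi(\sigma)\ge\sigma-2\tau$. On $C$ we have $g(y_j)=0$. The function $g$ serves only to handle queries outside $C$.

Partition $\{1,\dots,k\}$ into $p$ blocks, each of size at most $2k/p$. The instance with hidden path $\theta$ has the leaves

$$\psi_{ijc}(x)=g(y_j)+\mathbf 1[c=c_{ji}(\theta)]\;\varphi\big(y_{j\nu_j}-g(y_j)\big)-\sqrt m\,w_{jic} \tag{12}$$

and the summands

$$f_i(x)=\sum_{\text{blocks }I}\ \max\Big\{0,\ \max_{j\in I,\ c\in\mathbb F^2}\psi_{ijc}(x)\Big\}.$$

Neither $C$ nor the skeletons depend on $\theta$.

**Lemma 4.2** (Size and smoothness). *Each $f_i$ has at most $(16k)^{11}$ switching variables and belongs to $\mathcal M\big(40k,(16k)^{11p}\big)$.*

*Proof.* There are $kP^2$ maxima and at most $(2kP^2)^p$ pieces, and $2kP^2\le(16k)^{11}$.

The map $(\sigma,\sigma')\mapsto\sigma'+\varphi(\sigma-\sigma')$ is convex, and it is nondecreasing in $\sigma'$. Hence every leaf is convex. When the indicator in (12) equals one, the gradient with respect to $y_j$ is

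$$(1-\varphi')\nabla g(y_j)+\varphi'\,\mathbf e_{\nu_j},$$

where $\mathbf e_{\nu_j}$ is a unit vector and $\varphi'\in[0,1]$ is evaluated at a $2$-Lipschitz argument. This gradient is Lipschitz with constant $(1+2\cdot2)/(2\tau)=40k$. The other leaves are $8k$-smooth.

A piece contains at most one leaf from each level. The nonlinear parts of different levels depend on disjoint variables, so every piece is $40k$-smooth. ∎

### 4.2 Complexity results

We first show that a good point must identify the last label. The tags ensure that paths with a wrong label contribute almost nothing, so that the losses add up along the chain instead of multiplying.

**Lemma 4.3** (Primal gap). *We have $f^*=0$. If $x\in C$ and $y_{k+1,\nu_{k+1}}\le\tau$, then $f(x)\ge p/(8k)$.*

*Proof.* We have $f\ge0$ everywhere, and $f(x(\theta))=0$ because $\varphi(1)\le1$.

Write $x=\mathbb E\,x(\theta')$ for a random path $\theta'$, and put $Y_j=y_{j\nu_j}=\Pr[\nu_j'=\nu_j]$. Then $Y_1=1$. Consider the fraction of indices $i$ with $c_{ji}(\theta')=c_{ji}(\theta)$. By Lemma 4.1, it is at most $\tau$ if $\nu'_j\ne\nu_j$, and at most $\frac12$ if $\nu'_{j+1}\ne\nu_{j+1}$. In all cases it is at most

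$$\tfrac12\mathbf 1[\nu'_j=\nu_j]+\tfrac12\mathbf 1[\nu'_{j+1}=\nu_{j+1}]+\tau .$$

Taking expectations gives

$$\frac1m\sum_i\sqrt m\,w_{j,i,c_{ji}(\theta)}\le\frac{Y_j+Y_{j+1}}2+\tau .$$

Since $\varphi(Y_j)\ge Y_j-2\tau$, it follows that

$$\frac1m\sum_i\psi_{i,j,c_{ji}(\theta)}(x)\ge\frac{Y_j-Y_{j+1}}2-3\tau .$$

Every block has at most $2k/p$ levels, so $\sum_j\psi_{i,j,c_{ji}(\theta)}\le(2k/p)f_i$. Summing over $j$ yields

$$\frac{2k}p\,f(x)\ge\frac{1-\tau}2-3\tau k\ge\frac14 .\qquad∎$$

**Lemma 4.4** (Hidden path). *Consider a randomized method that makes at most $mk/8$ queries, at arbitrary points of $\mathbb R^n$, and returns $x\in C$. For some $\theta$, it has $\mathbb Ef(x)-f^*>p/(16k)$.*

*Proof.* Draw $\theta$ uniformly. By averaging, it suffices to prove the bound for deterministic methods, with the expectation taken over $\theta$.

Say that $x$ *exposes* a label $\nu$ at level $j$ if $y_{j\nu}-g(y_j)>\tau$. A point exposes at most $9/\tau^2$ labels per level. This is clear if $\|y_j\|\le3$. Otherwise an exposed label satisfies $y_{j\nu}>\|y_j\|-1-\tau>\|y_j\|/2$, so there are fewer than four. If $\nu_j$ is not exposed at level $j$, the middle term of (12) has value and gradient zero.

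Treat the output as a final query. Since $mk/8<k(b+1)$, we may pad the run to $k$ epochs of $b+1$ queries each. Consider a *simulated oracle* that, during epoch $j$, omits the middle term of (12) at all levels above $j$.

Fix a query in epoch $j$ of the simulated run. All earlier answers are determined by

$$(\nu_1,\dots,\nu_j;\,u_1,\dots,u_{j-1})$$

and by at most $b$ adaptively chosen entries of $S_1\nu_{j+1}+Ru_j$. Condition on all labels and on $u_1,\dots,u_{j-1}$. A possible sequence of revealed values determines the indices that were chosen. If $b'\le b$ of them are distinct, then by Lemma 4.1(iii) the sequence has probability $P^{-b'}$, whatever the later labels are. Hence the query point is independent of $(\nu_{j+1},\dots,\nu_{k+1})$.

The probability that this query exposes $\nu_{j'}$ at level $j'$ for some $j'>j$ is therefore at most $9k/(\tau^2|V|)$. There are at most $km$ queries. The probability that any of them does so is at most

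$$\frac{9k^2m}{\tau^2|V|}\le\frac{36k^2}{\tau^3P}\le36k^2\tau^2<\frac12 .$$

Outside this event, the simulated and the true run coincide, by induction on the queries. The output then does not expose $\nu_{k+1}$ at level $k+1$. It lies in $C$, so $y_{k+1,\nu_{k+1}}\le\tau$, and Lemma 4.3 completes the proof. ∎

**Theorem 4.5** (Query complexity of abs-smooth finite sums). *There are absolute constants $c,c'>0$ such that the following holds for all $m\ge2$ and $\kappa=LD^2/\varepsilon\ge2^{12}$.*

(a) *For convex abs-smooth summands,*

$$c\,m\sqrt\kappa\ \le\ \mathcal N(\mathcal A(L))\ \le\ c'\,m\sqrt\kappa\,\log^2\kappa .$$

*The lower bound holds already for polytopes and for max-sum forms with at most $\kappa^6$ switching variables.*

(b) *Let $q\ge2$ and*

$$M=m\min\{(\kappa\log q)^{1/3},\sqrt\kappa\}+\sqrt{m\kappa}.$$

*Then $\mathcal N(\mathcal M(L,q))\le c'M\log^3\kappa$. If $q\ge\kappa^6$, then also*

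$$\mathcal N(\mathcal M(L,q))\ge cM/(\log\kappa)^{1/3}.$$

*Proof.* The upper bound in (a) is Theorem 3.2. For (b), use Theorem 3.2 if $\log q\ge\sqrt\kappa$, and Theorem 3.6 otherwise.

For the lower bounds put $\kappa'=\kappa/3840\ge1$. Our instances have smoothness $40k$, squared diameter at most $6k$, and error threshold $p/(16k)$. Rescale variables and values so that the first two bounds become $L$ and $D^2$. The threshold becomes $LD^2p/(3840k^3)$. By Lemma 4.4, more than $mk/8$ queries are therefore necessary whenever

$$1\le p\le k\qquad\text{and}\qquad k^3\le p\kappa' .$$

These conditions imply $k^2\le\kappa'$, and hence $(16k)^{11}\le\kappa^6$. By Lemma 4.2, the summands have at most $\kappa^6$ switching variables and at most $\kappa^{6p}$ pieces.

For (a), take $p=k=\lfloor\sqrt{\kappa'}\rfloor$. For (b), take

$$p=\min\Big\{\Big\lfloor\frac{\log q}{6\log\kappa}\Big\rfloor,\ \lfloor\sqrt{\kappa'}\rfloor\Big\},\qquad k=\lfloor(p\kappa')^{1/3}\rfloor .$$

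Then $1\le p\le k$ and $\kappa^{6p}\le q$. This gives the lower bound

$$\Omega\Big(m\min\big\{(\kappa\log q/\log\kappa)^{1/3},\sqrt\kappa\big\}\Big).$$

The term $\sqrt{m\kappa}$ comes from Theorem 2.5(b). For bounded $\kappa$ it is $O(m)$, and so it is covered by the bound just proved. ∎

**Remark 4.6.** If the number of switching variables is unrestricted, the lower bound in (a) also holds over a Euclidean ball. Before rescaling, the summands are $G$-Lipschitz with $G=\sqrt{2pm}$. Add to each of them $G$ times the $\ell_1$-distance to $C$, which is a maximum of finitely many affine functions that do not depend on $\theta$. Minimize over the ball of radius $\sqrt{3k}$ around the origin, which contains $C$. Moving the output to an $\ell_1$-nearest point of $C$ does not increase the new objective, so Lemma 4.4 applies.

**Remark 4.7.** The Lipschitz constant of the hard instances grows like $\sqrt m$. This is unavoidable, since the stochastic subgradient method needs only $O(G^2D^2/\varepsilon^2)$ queries. Theorem 4.5 concerns guarantees that, like those of [17], depend on the curvature alone.

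## 5 Summary and outlook

We determined, up to powers of $\log\kappa$, how many abs-linearizations are needed for convex abs-smooth finite sums when the dimension and the Lipschitz constant are unrestricted. On the whole class, sampling gives no polynomial improvement over full passes. For max-sum forms with $q$ pieces, the number of queries is $\tilde O(m(\kappa\log q)^{1/3}+\sqrt{m\kappa})$, and the better of our two methods is near-optimal when $q\ge\kappa^6$. The same algorithm closes the gap in the evaluation complexity of minimizing a maximum of smooth convex functions, up to logarithmic factors.

Three questions remain open. For a bounded number of pieces, such as one hinge per summand, the complexity lies between $m+\sqrt{m\kappa}$ and $m\kappa^{1/3}+\sqrt{m\kappa}$, up to logarithms. We also do not know whether Theorem 3.6 extends to convex abs-smooth summands that have few switching variables but non-convex pieces, since Lemma 3.4 uses the convexity of every piece. Finally, the arithmetic cost and the practical performance of the method have yet to be studied.
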